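\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\med}{\mathrm{med}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Res}{\mathrm{Res}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\title{Boosting the confidence of discrete distribution estimators\\ under $\chi^2$ and other power divergences}
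\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator of a distribution on $d$ symbols is accurate with probability $1/2$. What does it cost to reach probability $1-\delta$? Under $\chi^2$-divergence, we show that the cost is additive for every estimator and every model. Any estimator using $(1-\gamma)n$ observations can be converted into a randomized estimator using $n$ observations whose error, with probability $1-\delta$, is at most $1+\gamma$ times the original median error plus $C_\gamma(r+r^2)$, where $r=\sqrt{d\log(1/\delta)\log(d/\delta)}/n$.

We then classify all power divergences, which are monotone transforms of the R\'enyi divergences of order $\alpha>0$. When constant factors in the error and the sample size are allowed, and $\delta$ is small and fixed, the smallest remainder valid for all models is logarithmic in $d$ for $\alpha\leq1$, of order $d^{1-1/\alpha}(\log d)^{1/\alpha}/n$ for integer $\alpha\geq2$, and at least $d^{1-o(1)}/n$ for every other order. The lower bounds require $n\geq d$ with $d$ large. In the first two cases we also determine the dependence on $\delta$, down to $e^{-\sqrt d}$ and $e^{-n}$ respectively. The conversion is not computationally efficient.
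\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Problem setting}

Let $X_1,\dots,X_n$ be independent observations from an unknown distribution $P$ on $[d]=\{1,\dots,d\}$, and write $L=\log(1/\delta)$. Louati \cite{Lou25} studied the loss $\chi^2(P,Q)=\sum_j(p_j-q_j)^2/q_j$. For $n\geq d$ large, the smallest error that can be guaranteed with probability $1-\delta$ over all $P$ is of order
\begin{equation}\label{eq:simplex}
\frac dn+\frac{\sqrt d\,L}{n}+\frac{dL^2}{n^2}.
\end{equation}
The first term is already present at constant confidence, and the other two are added to it.

The upper bound in \eqref{eq:simplex} comes from a detailed study of one smoothing rule. When $P$ is sparse, shape-constrained, of low rank or a graphical model, other estimators are used, and their typical error can be far below $d/n$. The generic way to increase their confidence is to run them on about $L$ disjoint blocks of data, which \emph{multiplies} the sample size by $L$. This paper asks whether the additive form of \eqref{eq:simplex} holds for all models.

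We work with the power divergences
\[
D_\alpha(P,Q)=\sum_{j=1}^d q_j\,\varphi_\alpha(p_j/q_j),\qquad
\varphi_\alpha(x)=\frac{x^\alpha-1-\alpha(x-1)}{\alpha(\alpha-1)},\qquad \alpha>0,
\]
where $\varphi_1(x)=x\log x-x+1$ and terms with $q_j=0$ are defined as limits. Thus $D_2=\chi^2/2$, $D_1=\KL$ and $D_{1/2}=2H^2$, with $H^2(P,Q)=\sum_j(\sqrt{p_j}-\sqrt{q_j})^2$. For $\alpha\neq1$, the R\'enyi divergence of order $\alpha$ is $(\alpha-1)^{-1}\log(1+\alpha(\alpha-1)D_\alpha)$.

The median error of an estimator $\Phi$ at $P$, and the minimax quantile of a model $\cP$ (any nonempty set of distributions on $[d]$), are
\begin{align*}
\med_\alpha(P,\Phi)&=\inf\big\{\varepsilon:\ \P_P(D_\alpha(P,\Phi)\leq\varepsilon)\geq1/2\big\},\\
\cM_\alpha(\cP,n,\delta)&=\inf\Big\{\varepsilon:\ \sup_{P\in\cP}\P_P\big(D_\alpha(P,\wh P_n)>\varepsilon\big)\leq\delta\text{ for some estimator }\wh P_n\Big\}.
\end{align*}

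\paragraph{Main questions.}
\begin{itemize}
\item Can the median error of an arbitrary estimator be attained with probability $1-\delta$, using almost the same number of observations, up to an additive remainder much smaller than $d/n$?
\item What is the smallest remainder that works for all models, and how does it depend on the divergence?
\end{itemize}

\subsection{Related work}

\paragraph{High-probability estimation of distributions.}
Arora, Bhattacharyya, Canonne and Yang \cite{ABCY23} obtained the rate $d\log(d/\delta)/n$ in $\chi^2$-divergence. They noted that the usual boosting arguments are obstructed by the sensitivity of this loss and the lack of a triangle inequality. The sharp rate is \eqref{eq:simplex}. In relative entropy, the sharp rate $(d+L\log d)/n$ is due to Mourtada \cite{Mou25}; see also \cite{HZC23,HOE25}. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy \cite{CLMQZ26} extended it to mixtures of $d$ known densities. These bounds depend on the size of the alphabet or dictionary, rather than on the performance of a given estimator. General lower bound methods for minimax quantiles are developed in \cite{MVS24}.

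\paragraph{Boosting the confidence.}
Repetition on disjoint blocks followed by selection is classical \cite{NY83,HKLW91}. In supervised learning, additive reductions are known for learners with a leave-one-out guarantee on every admissible data set \cite{ACSZ23,DKY24}. We assume only that the estimator succeeds with probability $1/2$ under the true distribution. Our resampling lemma is analogous to error reduction by extractors \cite{Zuc97}, with an unknown distribution in place of uniform bits. Its proof starts with Marton's device of conditioning on the bad event and applying the chain rule \cite{Mar86}.

\paragraph{Integer and non-integer orders.}
Acharya, Orlitsky, Suresh and Tyagi \cite{AOST17} showed that estimating the R\'enyi \emph{entropy} takes about $d^{1-1/\alpha}$ observations for integer $\alpha>1$, and nearly $d$ for non-integer $\alpha>1$. We use the two mechanisms behind their result: factorial moments and moment matching. For $\alpha=2$, our validation criterion is the statistic of \cite{ADK15}. Our lower bounds also use the two-point distributions of \cite{Mou25,Lou25}, and rare symbols that identify the distribution, an idea found for instance in \cite{BBKL23}.

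\paragraph{Our contribution.}
Let $\gamma\in(0,1)$ be fixed.
\begin{itemize}
\item For $\chi^2$ and every higher integer order, we boost an arbitrary estimator. We lose a factor $1+\gamma$ in the error, a fraction $\gamma$ of the sample, and an additive remainder (Theorem~\ref{thm:upper}).
\item For $n\geq d$ large and $L$ between a constant and $n$, this remainder is optimal, even if arbitrary constant factors may be lost (Theorem~\ref{thm:lower}). It contains a term $\sqrt{dL\log d}/n$, for $\chi^2$, that is not visible in \eqref{eq:simplex}.
\item For $\alpha\leq1$, a remainder $L\log d/n$ suffices, with a constant factor in the error when $\alpha<1$ (Theorem~\ref{thm:upper-other}). It is necessary in the same range, restricted to $L\leq\sqrt d$. For non-integer $\alpha>1$, no remainder $d^{1-\eta}/n$ with $\eta>0$ suffices, even at a fixed small $\delta$ (Theorem~\ref{thm:lower-other}).
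\end{itemize}
The boosted estimators are randomized. For a given $\delta$, they call the original estimator $\exp(O(L\log d))$ times, so our results concern statistical cost only.

\paragraph{Summary of bounds.}
Table~\ref{tab} omits constant factors. There, $\varepsilon$ is the median error of the original estimator, and
\begin{equation}\label{eq:r}
r_k=\frac{d^{1-1/k}\,(L^k+L\log d)^{1/k}}{n},\qquad\text{so that}\qquad r_2=\frac{\sqrt{d\log(1/\delta)\log(d/\delta)}}{n}.
\end{equation}

\begin{table}[h]
\centering
\caption{Error at confidence $1-\delta$. The theorems give the ranges of $n$, $d$ and $\delta$.}
\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Divergence}&\textbf{Model}&\textbf{Bound}\\
\midrule
Kullback--Leibler \cite{Mou25}&all distributions&$d/n+L\log d/n$\\
$\chi^2$ \cite{Lou25}&all distributions&$d/n+\sqrt dL/n+dL^2/n^2$\\
Integer order $k\geq2$ (Theorems \ref{thm:upper}, \ref{thm:lower})&arbitrary&$\varepsilon+r_k+r_k^k$\\
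Order $\alpha\leq1$ (Theorems \ref{thm:upper-other}, \ref{thm:lower-other})&arbitrary&$\varepsilon+L\log d/n$\\
Other orders (Theorem \ref{thm:lower-other})&worst case&at least $\varepsilon+d^{1-o(1)}/n$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

Throughout, $d\geq2$ and $\delta\in(0,1/e]$, so that $L\geq1$. The set of distributions on $[d]$ is $\Delta_d$, the uniform distribution is $U_d$, and the point mass at $j$ is $e_j$. Estimators take values in $\Delta_d$ and may use independent randomness, in both the upper and the lower bounds. We write $(N)_k=N(N-1)\cdots(N-k+1)$ and $x_+=\max(x,0)$. The relative entropy between Bernoulli distributions is $\kl(\cdot,\cdot)$. The notation $\lesssim$ hides constants depending only on the order of the divergence and on $\gamma$, unless stated otherwise.

\section{Main results}

\subsection{Optimal boosting under $\chi^2$-divergence and higher integer orders}

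\subsubsection{Upper bound for an arbitrary estimator}

\begin{theorem}\label{thm:upper}
Let $k\geq2$ be an integer and $\gamma\in(0,1)$. There is a constant $C=C(k,\gamma)$ with the following property. For every estimator $\Phi$ based on $n_0\leq(1-\gamma)n$ observations and every $\lambda\in(0,1]$, there is an estimator $\wh P_n$ based on $n$ observations such that, for all $P\in\Delta_d$ and all $\delta\in(0,1/e]$,
\begin{equation}\label{eq:upper}
\P_P\bigg(D_k(P,\wh P_n)>(1+\gamma)\,\med_k(P,\Phi)+C\Big(\lambda+\frac{r_k^k}{\lambda^{k-1}}\Big)\bigg)\leq\delta.
\end{equation}
The estimator depends on $\delta$ only through the choice of $\lambda$. The choice $\lambda=\min(1,r_k)$ gives a remainder of at most $2C(r_k+r_k^k)$. In particular, every model $\cP\subset\Delta_d$ satisfies
\[
\cM_k(\cP,n,\delta)\leq(1+\gamma)\,\cM_k(\cP,n_0,1/2)+2C(r_k+r_k^k).
\]
\end{theorem}

No convexity, entropy or stability assumption is made, and the median error need not be known. Since \eqref{eq:upper} holds at each $P$ separately, $\wh P_n$ inherits the adaptivity of $\Phi$ up to the remainder.

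\begin{remark}
Let $k=2$, $n\geq d$, and let $\Phi$ be the Laplace estimator on half of the sample. Its expected error is $O(d/n)$ \cite[Fact~1]{Lou25}. The choice $\lambda=\min(1,r_2)$ recovers the rate \eqref{eq:simplex}, and $\lambda=d/n$ recovers the confidence-independent rate $(d+L^2)/n$ of \cite{Lou25}. Other expectation bounds convert in the same way. For instance, by Fact~\ref{fact:sparse}, distributions with at most $s$ atoms can be estimated with error $O(\sqrt{sd}/n+r_2+r_2^2)$ at confidence $1-\delta$ when $n\geq6\sqrt{sd}$.
\end{remark}

The proof, in Section~\ref{sec:upper}, has two steps. We first run $\Phi$ on many random subsamples, each completed by a few uniformly drawn symbols. With high probability, one of the first $\exp(O(L\log d))$ outputs has at most the median error. We then select twice from this list, using independent validation samples, and mix the two selections.

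\subsubsection{Lower bound on the remainder}

\begin{theorem}\label{thm:lower}
Let $k\geq2$ be an integer and $A\geq1$. There are $c,d_0>0$, depending only on $k$ and $A$, such that whenever $n\geq d\geq d_0$ and $128A\leq L\leq n$, some model $\cP\subset\Delta_d$ satisfies
\[
\cM_k(\cP,n,\delta)\geq A\,\cM_k(\cP,\lceil n/A\rceil,1/2)+c\,(r_k+r_k^k).
\]
\end{theorem}

The two terms in \eqref{eq:r} come from two different accidents. The sample may miss one atom of mass about $L/n$, as in \cite{Lou25}. It may also miss about $L$ observations that carry $\log d$ bits each. These bits may be the only information about the locations of $L\log d$ atoms of mass about $1/n$.

\subsection{Boosting under the remaining orders}

\subsubsection{Upper bounds}

\begin{theorem}\label{thm:upper-other}
Let $\gamma\in(0,1)$ and $\delta\in(0,1/e]$.
\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1]$, and let $\Phi$ be based on $n_0\leq(1-\gamma)n$ observations. There is an estimator $\wh P_{n,\delta}$ such that, for every $P\in\Delta_d$, with probability at least $1-\delta$,
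\[
D_\alpha(P,\wh P_{n,\delta})\leq A_\alpha\,\med_\alpha(P,\Phi)+C(\alpha,\gamma)\frac{L\log d}{n}.
\]
Here $A_1=1+\gamma$, and $A_\alpha$ depends only on $\alpha$ when $\alpha<1$.
\item[(b)] For every $\alpha>0$ and $n\geq d\log(2d/\delta)$, we have $\cM_\alpha(\Delta_d,n,\delta)\leq C(\alpha)\,d\log(2d/\delta)/n$.
\end{enumerate}
\end{theorem}

Part (b) makes no use of $\Phi$, and is essentially the bound of \cite{ABCY23}. For non-integer $\alpha>1$, the next theorem shows that no general boosting procedure improves its power of $d$.

\subsubsection{Lower bounds}

\begin{theorem}\label{thm:lower-other}
Let $A\geq1$ and $L\geq128A$.
\begin{enumerate}
\item[(a)] Let $\alpha\in(0,1]$. If $n\geq d\geq d_0(A)$ and $L\leq\sqrt d$, some model $\cP\subset\Delta_d$ satisfies
\[
\cM_\alpha(\cP,\lceil n/A\rceil,1/2)=0\qquad\text{and}\qquad \cM_\alpha(\cP,n,\delta)\geq c(\alpha,A)\frac{L\log d}{n}.
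\]
\item[(b)] Let $\alpha>1$ be a non-integer and $\eta\in(0,1)$. If $n\geq d\geq d_0(\alpha,A,\eta)$, some model $\cP\subset\Delta_d$ satisfies
\[
\cM_\alpha(\cP,n,\delta)\geq A\,\cM_\alpha(\cP,\lceil n/A\rceil,1/2)+\frac{d^{1-\eta}}{n}.
\]
\end{enumerate}
\end{theorem}

Taking $\gamma=1/3$ in the upper bounds, the four theorems give the following classification.

\begin{corollary}
Fix $\alpha>0$, a constant $A$ large enough in terms of $\alpha$, and $\delta\leq e^{-128A}$. As $d\to\infty$ with $n\geq d\log(2d/\delta)$,
\[
\sup_{\cP\subset\Delta_d}\Big\{\cM_\alpha(\cP,n,\delta)-A\,\cM_\alpha(\cP,\lceil n/A\rceil,1/2)\Big\}=\frac{d^{\,e(\alpha)+o(1)}}{n},
\]
where $e(\alpha)=0$ for $\alpha\leq1$, $e(\alpha)=1-1/\alpha$ for $\alpha\in\{2,3,\dots\}$, and $e(\alpha)=1$ otherwise.
\end{corollary}

For non-integer $\alpha>1$, we do not determine the factor $d^{o(1)}$.

\section{Proof techniques}

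\subsection{Lower bounds}

In each argument we draw $P$ from a prior. We show that, for any estimator, $P$ lies in the model and the error is large with joint probability greater than $\delta$. Some fixed $P$ in the model then has the same property. The internal randomness of the estimator is treated as part of the data.

The first lemma hides information in rare symbols, by polynomial interpolation as in \cite{Sha79}.

\begin{lemma}\label{lem:key}
Let $A\geq1$, $n\geq d$, $128A\leq L\leq\sqrt d$ and $\kappa=L/(8n)$. There are distributions $(K_\omega)_{\omega\in\Omega}$ on a common set of at most $d/4$ symbols, called key symbols, such that
\[
\frac{L\log d}{256A}\leq\log|\Omega|\leq L\log d
\]
and the following holds whenever the restriction of $P$ to the key symbols is $\kappa K_\omega$.
\begin{enumerate}
\item[(i)] With probability at least $1/2$, a sample of size $\lceil n/A\rceil$ determines $\omega$.
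\item[(ii)] With probability at least $\delta^{1/4}$, a sample of size $n$ contains no key symbol.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathbb F$ be a field whose size is a power of two in $[\sqrt d/4,\sqrt d/2]$, and let $t=\lfloor L/(32A)\rfloor$. Let $\Omega$ consist of the polynomials over $\mathbb F$ of degree less than $t$, and let $K_\omega$ be uniform on the graph of $\omega$ in $\mathbb F^2$. The bounds on $\log|\Omega|=t\log|\mathbb F|$ hold because $L/(64A)\leq t\leq L$ and $d^{1/4}\leq|\mathbb F|\leq d$.

Let $J$ count the distinct key symbols in a sample of size $\lceil n/A\rceil$. Then
\[
\E J\geq|\mathbb F|\big(1-e^{-L/(8A|\mathbb F|)}\big)\geq L/(16A)\geq8.
\]
Since $J$ is a sum of negatively correlated indicators, $\operatorname{Var}J\leq\E J$. By Chebyshev's inequality, $J\geq\E J/2\geq t$ with probability at least $1/2$, and $t$ points determine $\omega$. Finally, $(1-\kappa)^n\geq e^{-2\kappa n}=\delta^{1/4}$.
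\end{proof}

\begin{lemma}\label{lem:spikes}
For each integer $k\geq2$ there are $c_k,g_k>0$ with the following property. Fix $Q\in\Delta_d$ and $u$ disjoint groups of $g\geq g_k$ symbols. Suppose that, independently in each group, a random distribution $P$ gives mass $\rho$ to one uniformly chosen symbol and no mass to the others. Then, with probability at least $1/2$,
\[
D_k(P,Q)\geq c_k(x+x^k),\qquad x=\rho\,u\,g^{1-1/k}.
\]
\end{lemma}

\begin{proof}
Let $w\leq1$ be the $Q$-mass of the groups. If $w=0$ the divergence is infinite, so suppose $w>0$. At most a quarter of the $ug$ symbols have $q_j>4w/(ug)$. By Markov's inequality, with probability at least $1/2$, at least $u/2$ atoms of $P$ avoid these symbols. Keeping only the terms of $D_k$ that belong to the groups,
\[
k(k-1)D_k(P,Q)\geq\frac u2\,\rho^k\Big(\frac{ug}{4w}\Big)^{k-1}+(k-1)w-k\rho u
\geq4^{-k}\Big(\frac{x^k}{w^{k-1}}+w\Big)-\frac{kx}{g^{1-1/k}}.
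\]
The last parenthesis is at least $\max(x,x^k)$, which gives the claim for large $g$.
\end{proof}

\paragraph{A model with hidden atoms.}
In the setting of Lemma~\ref{lem:key}, fix integers $B\geq2$ and $g\geq1$, and put $G=\lfloor\log|\Omega|/\log B\rfloor$. Suppose that $G\geq1$ and $GBg\leq d/2$, and identify $[B]^G$ with a subset of $\Omega$. Outside the key symbols, take $G$ groups, each made of $B$ blocks of $g$ symbols, and one further symbol called the reservoir.

A member of $\cP(B,g)$ is obtained as follows. Choose $\omega\in[B]^G$ and put the measure $\kappa K_\omega$ on the key symbols. For each $i\leq G$, put an atom of mass $\rho=1/(8n)$ anywhere in block $\omega_i$ of group $i$. The remaining mass goes to the reservoir.

Under the uniform prior, the atoms are independent and uniform in their groups. Given that no key symbol is observed, each atom is observed with probability at most $n\rho/(1-\kappa)\leq1/4$. Hence
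\begin{equation}\label{eq:hidden}
\P\big(\text{no key symbol is observed, and at least $G/2$ atoms are missed}\big)\geq\delta^{1/4}/2>2\delta.
\end{equation}
The likelihood of such a sample does not depend on the positions of the missed atoms. Given the sample, they therefore remain independent and uniform in their groups.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
First suppose that $L\geq\log d$, so that $r_k\leq2d^{1-1/k}L/n$. Following \cite{Mou25,Lou25}, let
\[
\cP=\{(1-\rho)e_1+\rho e_j:\ 2\leq j\leq d\},\qquad \rho=L/(4n).
\]
A sample of size $\lceil n/A\rceil$ reveals $j$ with probability at least $1/2$, so the minimax median at this size is zero. A sample of size $n$ consists only of ones with probability at least $\sqrt\delta>2\delta$. On this event, apply Lemma~\ref{lem:spikes} with $u=1$ and $g=d-1$.

Now suppose that $L<\log d$. Use $\cP(B,g)$ with $g=\lfloor d/(2GB)\rfloor$, where $B=B(k,A)$ is chosen below. For large $d$, the number $G$ is of order $L\log d$, with constants depending on $k$ and $A$, and $g\geq g_k$. Put $w=\rho Gg^{1-1/k}$, so that $G\rho\leq w\leq1/32$.

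An estimator that has recovered $\omega$ can output $\kappa K_\omega$ on the key symbols, spread mass $w$ uniformly over the $Gg$ symbols of the selected blocks, and give the rest to the reservoir. The two reservoir masses exceed $1/2$ and differ by at most $w$. The error is therefore at most
\[
C_k\big(G\rho^k(Gg/w)^{k-1}+w\big)=2C_kw.
\]
By Lemma~\ref{lem:key}(i), this bounds the minimax median at size $\lceil n/A\rceil$.

On the other hand, apply Lemma~\ref{lem:spikes} on the event \eqref{eq:hidden}, with groups of size $Bg$. This gives $\cM_k(\cP(B,g),n,\delta)\geq c_kB^{1-1/k}w/2$. Choose $B$ so that $c_kB^{1-1/k}/2\geq2AC_k+1$. It remains to note that, with constants depending on $k$ and $A$,
\[
w\gtrsim\frac{G^{1/k}d^{1-1/k}}{n}\gtrsim\frac{d^{1-1/k}(L\log d)^{1/k}}{n}.
\]
The first model is also available when $L<\log d$, and gives a remainder of order $d^{1-1/k}L/n$. The better of the two models gives a remainder of order $r_k$. Since $r_k\leq1$ in this case for large $d$, the theorem follows.
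\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-other}(a)]
Use $\cP(2,1)$, which is well defined for large $d$. Here $\omega$ determines $P$, so the minimax median at size $\lceil n/A\rceil$ is zero.

Condition on a sample in the event \eqref{eq:hidden}, and let $Q$ be the estimate. Each group is a pair of symbols. Independently for each missed atom, with probability at least $1/2$, its $Q$-mass $q$ is at most that of the other symbol of its pair. The pair then contributes at least $(\sqrt\rho-\sqrt q)^2+q\geq\rho/2$ to $H^2(P,Q)$. Thus $H^2(P,Q)\geq G\rho/8$ with conditional probability at least $1/2$. We conclude using $\varphi_\alpha(x)\gtrsim(\sqrt x-1)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower-other}(b)]
Fix an integer $K>1/\eta$, and an integer $B=B(\alpha,A)$ to be chosen. All limits are taken as $d\to\infty$, uniformly in $n\geq d$.

\emph{Matching moments.} Since $\alpha$ is not an integer, the functions $1,x,\dots,x^K,x^\alpha$ are linearly independent on $(0,1/2]$. Some finitely supported signed measure therefore annihilates $1,\dots,x^K$ and gives $x^\alpha$ a positive integral. Its normalized positive and negative parts have the same first $K$ moments and different $\alpha$-th moments. Taking products of independent copies preserves the equalities and raises the ratio of the $\alpha$-th moments to any power. We obtain variables $W^+,W^-$ in $(0,1/2]$, not depending on $d$, with the same first $K$ moments and
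\[
u:=\|W^+\|_\alpha\geq Bv,\qquad v:=\|W^-\|_\alpha.
\]

\emph{The model.} Take $B$ key symbols, a reservoir, and $B$ blocks of $g=\lfloor d/(4B)\rfloor$ pairs of symbols. Put $\tau=d^{-1/K}$. For $\omega\in[B]$ and $W\in(0,1/2]^{Bg}$, the distribution $P_{\omega,W}$ gives mass $A/n$ to key symbol $\omega$. It gives masses $\tau W_j/n$ and $\tau(1-W_j)/n$ to the two symbols of pair $j$, and the rest to the reservoir. The model $\cP$ consists of those $P_{\omega,W}$ for which the average of $W_j^\alpha$ is at most $2u^\alpha$ on block $\omega$, and at most $2v^\alpha$ on each other block. By Jensen's inequality, $\sum_jW_j\leq4gu$ on $\cP$.

A sample of size $\lceil n/A\rceil$ reveals $\omega$ with probability at least $1-1/e$. In that case, output $P_{\omega,\wh W}$ with $\wh W_j=u$ on block $\omega$ and $\wh W_j=v$ elsewhere. Pair $j$ costs at most $C_\alpha(\tau/n)(W_j^\alpha\wh W_j^{1-\alpha}+\wh W_j+W_j)$. Summing,
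\begin{equation}\label{eq:nonint-med}
\cM_\alpha(\cP,\lceil n/A\rceil,1/2)\leq C'_\alpha\,\tau gu/n.
\end{equation}

\emph{The posterior.} Draw $\omega$ uniformly. Given $\omega$, draw the $W_j$ independently, from the law of $W^+$ on block $\omega$ and from that of $W^-$ elsewhere. Then $P_{\omega,W}\in\cP$ with probability $1-o(1)$.

Let $E$ be the event that no key symbol is observed, no pair is hit more than $K$ times, and at most $g/2$ observations fall in pairs. A union bound and Markov's inequality give
\[
\P(E)\geq e^{-2A}-d\tau^{K+1}-2B\tau=e^{-2A}-o(1).
\]
The total mass of each pair does not depend on $W$. On $E$, the likelihood is thus a product, over the observed pairs, of polynomials in $W_j$ of degree at most $K$. Its prior mean does not depend on $\omega$. Given a sample in $E$, the index $\omega$ is therefore still uniform. Given $\omega$ as well, the $W_j$ of unobserved pairs keep their prior law.

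\emph{The error.} Fix a sample in $E$, and let $\tau b_j/n$ be the mass that the estimate $Q$ gives to the first symbol of pair $j$. If $P_{\omega,W}\in\cP$, then
\begin{equation}\label{eq:nonint-loss}
\alpha(\alpha-1)\frac n\tau D_\alpha(P_{\omega,W},Q)\geq\sum_jW_j^\alpha b_j^{1-\alpha}+(\alpha-1)\sum_jb_j-4\alpha gu.
\end{equation}
If $\sum_jb_j\geq B^{1-1/\alpha}gu$, we use the second sum. Otherwise, at least half of the blocks satisfy $\sum b_j\leq2B^{-1/\alpha}gu$. Each such block contains at least $g/4$ unobserved pairs with $b_j\leq8B^{-1/\alpha}u$. With conditional probability at least $1/2-o(1)$, block $\omega$ is one of them and the sum of $W_j^\alpha$ over these pairs is at least $gu^\alpha/8$. The first sum in \eqref{eq:nonint-loss} is then at least $8^{-\alpha}B^{1-1/\alpha}gu$.

Consequently, with probability at least $e^{-2A}/2-o(1)>\delta$, we have $P_{\omega,W}\in\cP$ and
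\[
D_\alpha(P_{\omega,W},Q)\geq\big(c_\alpha B^{1-1/\alpha}-C''_\alpha\big)\tau gu/n.
\]
Choose $B$ so that the parenthesis is at least $AC'_\alpha+1$, and compare with \eqref{eq:nonint-med}. For large $d$, we have $\tau gu\geq d^{1-\eta}$.
\end{proof}

\subsection{Upper bounds}\label{sec:upper}

\paragraph{Step 1: a short list of candidates.}
Let $1\leq n_0<n_1$ and $\beta=n_0/n_1$. For $x\in[d]^{n_1}$, define a random sequence $\Res(x)\in[d]^{n_0}$ as follows.
\begin{enumerate}
\item Keep each entry of $x$ independently with probability $\beta$.
\item Append $J$ independent uniform symbols, where $\P(J=j)=2^{-j-1}$ for $j\geq0$.
\item Shuffle the result uniformly and return its first $n_0$ entries, padding with ones if necessary.
\end{enumerate}

\begin{lemma}\label{lem:resample}
Let $P\in\Delta_d$, and let $f:[d]^{n_0}\to[0,1]$ have mean at least $1/2$ under $P^{\otimes n_0}$. If $X\sim P^{\otimes n_1}$, then with probability at least $1-\delta$,
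\[
\E\big[f(\Res(X))\mid X\big]\geq e^{-\Gamma},\qquad\Gamma=\frac{CL\log d}{(1-\beta)^3},
\]
where $C$ is a universal constant.
\end{lemma}

\begin{proof}
Let $F=\{x:\E f(\Res(x))<e^{-\Gamma}\}$, and suppose that $P^{\otimes n_1}(F)>\delta$. In the rest of the proof, $X$ has law $P^{\otimes n_1}(\cdot\mid F)$. We turn $X$ into an exactly i.i.d.\ sample by a procedure that is close to $\Res$ in relative entropy, and derive a contradiction.

For $j$ in the support of $P$, put $u_t(j)=\P(X_t=j\mid X_1,\dots,X_{t-1})/p_j$. The chain rule gives
\begin{equation}\label{eq:chain}
\sum_{t=1}^{n_1}\E\sum_jp_j\,\varphi_1(u_t(j))=\log\frac1{P^{\otimes n_1}(F)}\leq L.
\end{equation}

\emph{Repairing the sample.} Let $S_t=\{j:u_t(j)<(1+\beta)/2\}$ and $s_t=P(S_t)$. Given $X$, and independently over $t$, draw a Bernoulli variable $I_t$ with parameter
\[
\kappa_t=\frac{\beta}{u_t(X_t)}\mathbf 1\{X_t\notin S_t\}\leq1.
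\]
If $I_t=1$, set $Y_t=X_t$. If $I_t=0$, \emph{insert} a symbol $Y_t=j$ with probability $\beta p_j/(1-\beta+\beta s_t)$ for each $j\in S_t$, and leave $Y_t$ blank with the remaining probability.

Condition on $(X_{t'},I_{t'},Y_{t'})_{t'<t}$. The variable $X_t$ then has probabilities $u_t(j)p_j$. So $\P(I_t=1,X_t=j)=\beta p_j\mathbf 1\{j\notin S_t\}$ and $\P(I_t=0)=1-\beta+\beta s_t$. It follows that $Y_t=j$ has conditional probability $\beta p_j$ for every $j$. The $Y_t$ are thus i.i.d., and the non-blank ones form a sample from $P$ of binomial size. The mean $n_0$ of this size is an integer, and hence also a median. Applying the third step of $\Res$ to the non-blank $Y_t$ gives a sequence on which $f$ has mean at least $1/4$.

\emph{The cost of the repair.} Let $Z=(Z_1,\dots,Z_J)$ be the inserted symbols, recorded without their positions. Both the repair and $\Res$ apply the same random map to a triple $(X,I,Z)$, and $X$ has the same law in both. Under $\Res$, the $I_t$ are independent with parameter $\beta$, and each sequence $Z$ of length $J$ has probability $2^{-J-1}d^{-J}$. Under the repair, its conditional probability is at most one. The relative entropy of the repair triple with respect to the $\Res$ triple is therefore at most
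\begin{equation}\label{eq:cost}
\sum_t\E\,\kl(\kappa_t,\beta)+\log2+\log(2d)\,\E J.
\end{equation}

We use $\varphi_1(u)\geq(u-1)^2/(2\max(1,u))$ and $\kl(\kappa,\beta)\leq(\kappa-\beta)^2/(\beta(1-\beta))$. If $u<(1+\beta)/2$, then $\varphi_1(u)\geq(1-\beta)^2/8$ and $u\,\kl(0,\beta)\leq1/(1-\beta)$. If $u\geq(1+\beta)/2$, then
\[
u\,\kl(\beta/u,\beta)\leq\frac{(u-1)^2}{u(1-\beta)}\leq\frac{4\varphi_1(u)}{1-\beta}.
\]
Combined with \eqref{eq:chain}, these bounds give
\[
\E J=\beta\sum_t\E s_t\leq\frac{8L}{(1-\beta)^2},\qquad\sum_t\E\,\kl(\kappa_t,\beta)\leq\frac{8L}{(1-\beta)^3}.
\]
Hence \eqref{eq:cost} is at most $C'L\log d/(1-\beta)^3$ for a universal $C'$.

The mean of $f$ is at least $1/4$ under the repair. It is less than $e^{-\Gamma}$ under $\Res$, because $X\in F$. By data processing and $\kl(a,b)\geq a\log(1/b)-\log2$, the quantity \eqref{eq:cost} is at least $\Gamma/4-\log2$. For large $C$, this is a contradiction.
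\end{proof}

In the setting of Theorems~\ref{thm:upper} and~\ref{thm:upper-other}(a), reserve $n'=\lfloor\gamma n/2\rfloor$ observations for validation. Let $X$ consist of the other $n_1=n-n'$, so that $\beta\leq1-\gamma/2$. Let $Q_1,Q_2,\dots$ be conditionally independent copies of $\Phi(\Res(X))$. Apply Lemma~\ref{lem:resample} to
\[
f(y)=\P\big(D_\alpha(P,\Phi(y))\leq\med_\alpha(P,\Phi)\big).
\]
With probability at least $1-2\delta$,
\begin{equation}\label{eq:list}
\min_{i\leq M}D_\alpha(P,Q_i)\leq\med_\alpha(P,\Phi),\qquad\text{where } M=\lceil Le^\Gamma\rceil\text{ and }\log M\lesssim L\log d.
\end{equation}

\paragraph{Step 2: validation for integer orders.}
Fix an integer $k\geq2$, a vector $a\in[0,\infty)^d$ of Poisson means, and a floor $s>0$. Candidates are vectors $b\in[s,\infty)^d$. Put
\[
\sigma=\max(1,1/s),\qquad\theta=\sigma^{k-1},\qquad\psi(x)=x^k-kx+k-1=(x-1)^2\sum_{i=0}^{k-2}(k-1-i)x^i.
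\]
The factorization shows that $\psi(x)\geq(x-1)^2$ for $x\geq0$, and $\psi(x)\geq x^k/4$ for $x\geq2$. For one coordinate, with $N\sim\mathsf{Poisson}(a)$, the loss and its unbiased estimate are
\[
z(a,b)=b\,\psi(a/b),\qquad Z(N,b)=\frac{(N)_k}{b^{k-1}}-kN+(k-1)b.
\]
We write $\cD(b)=\sum_jz(a_j,b_j)$ and $T(b)=\sum_jZ(N_j,b_j)$, where the counts $N_j$ are independent. The function $z(a,\cdot)$ is convex and vanishes at $a$, and $z(a,b)\leq a(a/b)^{k-1}$ for $b\leq a$.

Let $x=a/b$. In terms of the Charlier polynomials $h_i$ of Fact~\ref{fact:charlier},
\begin{equation}\label{eq:chaos}
Z-z=\sum_{i=1}^k\binom ki c_ih_i,\qquad c_1=x^{k-1}-1,\qquad c_i=x^{k-i}b^{1-i}\quad(i\geq2).
\end{equation}
The coefficients satisfy
\begin{equation}\label{eq:var}
c_i^2a^i\lesssim\sigma^{k-2}+z\,(1+|c_i|).
\end{equation}
Indeed, for $x\leq2$ we have $c_1^2a\lesssim b(x-1)^2\leq z$, and $c_i^2a^i=x^{2k-i}b^{2-i}\lesssim\sigma^{k-2}$ when $i\geq2$. For $x>2$ we have $|c_i|a^i\leq bx^k\leq4z$.

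\begin{lemma}\label{lem:uptail}
Let $\xi\in(0,1)$ and $b\in[s,\infty)^d$. With probability at least $1-k\delta$,
\[
T(b)\leq(1+\xi)\cD(b)+C(k,\xi)\Big(\sqrt{d\sigma^{k-2}L}+L+L^ks^{1-k}\Big).
\]
\end{lemma}

\begin{proof}
Let $p\in[L,2L]$ be an even integer. In each coordinate, set $m_1=p$ and $m_i=(ap+p^2)^{i/2}\geq p$ for $i\geq2$. Let $\Lambda$ be the maximum of $|c_i|m_i$ over all coordinates and all $i\leq k$. We claim that, for every $\zeta>0$,
\begin{equation}\label{eq:Lambda}
\Lambda\leq\zeta\cD(b)+C(k,\zeta)(p+p^ks^{1-k}).
\end{equation}
With $u=p/b$, we have $|c_1|m_1=b|x^{k-1}-1|u$, and $|c_i|m_i=bx^{k-i}(xu+u^2)^{i/2}$ for $i\geq2$. If $x\leq2$, these are $\lesssim b(u+u^k)$. If $x>2$, Young's inequality bounds them by $b(\zeta x^k/4+C(k,\zeta)u^k)$. Since $bu^k\leq p^ks^{1-k}$, this proves \eqref{eq:Lambda}.

Fix $i$, and let $V_i$ be the sum of $c_i^2a^i$ over the coordinates. With probability at least $1-e^{-p}$, the sum of $c_ih_i$ over the coordinates is $\lesssim\sqrt{pV_i}+\Lambda$. For $i=1$, this is Bernstein's inequality for Poisson variables. For $i\geq2$ and $2\leq r\leq p$, we have $(ar+r^2)^{i/2}\leq(r/p)m_i$. Fact~\ref{fact:charlier} then gives
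\[
\E|c_ih_i|^r\leq C^rc_i^2a^i(r\Lambda/p)^{r-2},
\]
and Fact~\ref{fact:moments} applies.

By \eqref{eq:var}, $pV_i\lesssim pd\sigma^{k-2}+\cD(b)(p+\Lambda)$. Summing over $i$ in \eqref{eq:chaos},
\[
T(b)-\cD(b)\lesssim\sqrt{pd\sigma^{k-2}}+\sqrt{\cD(b)(p+\Lambda)}+\Lambda.
\]
We conclude by \eqref{eq:Lambda} with small $\zeta$ and the arithmetic--geometric mean inequality.
\end{proof}

The lower tail of $T$ is too heavy for a direct union bound over the list. We therefore compare $T$ with a truncated loss. For $R\geq2$, let
\[
y_R(a,b)=b\,\psi(v)+\psi'(v)(a-vb),\qquad v=\min(a/b,R).
\]
Then $0\leq y_R\leq z$, and $y_R=z$ when $a\leq Rb$. Since $\psi'(v)\geq\psi(v)/v$ for $v\geq1$,
\begin{equation}\label{eq:trunc}
y_R(a,b)\geq a\,\psi(v)/v\geq a\,v^{k-1}/4\qquad\text{when }a\geq2b.
\end{equation}

\begin{lemma}\label{lem:lowtail}
Let $\xi\in(0,1)$, $K\geq2$ and $R=K\sigma$. Fix $b\in[s,\infty)^d$, a set $I\subset[d]$ and $t>0$. With probability at least $1-e^{-t}$,
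\[
\sum_{j\in I}Z(N_j,b_j)\geq(1-\xi)\sum_{j\in I}y_R(a_j,b_j)-C(k,\xi,K)\Big(\sqrt{d\sigma^{k-2}t}+\theta t\Big).
\]
\end{lemma}

\begin{proof}
Here constants depend on $k,\xi,K$. We show that, in each coordinate, writing $y=y_R$,
\begin{equation}\label{eq:mgf}
\E\,e^{\eta((1-\xi)y-Z)}\leq e^{C\eta^2\sigma^{k-2}}\qquad\text{for }0<\eta\leq c/\theta.
\end{equation}
Chernoff's bound with $\eta=\min\big(c/\theta,\sqrt{t/(d\sigma^{k-2})}\big)$ then gives the lemma.

For every $v\geq0$, convexity gives $(N)_k\geq(N-k)_+^k\geq(vb)^k+k(vb)^{k-1}(N-k-vb)$. Hence
\begin{equation}\label{eq:tangent}
Z\geq b\,\psi(v)+\psi'(v)(N-vb)-k^2v^{k-1}.
\end{equation}
In particular, $v=1$ gives $Z\geq-k^2$.

Suppose first that $y\geq2k^2R^{k-1}/\xi$. Use \eqref{eq:tangent} with $v=\min(x,R)$, and put $w=\psi'(v)$. Then
\[
(1-\xi)y-Z\leq-\xi y/2-w(N-a).
\]
We have $|w|\lesssim\theta$ and $aw^2\lesssim\theta y$. The second bound follows from $\psi(x)\geq(x-1)^2$ if $x\leq2$, and from \eqref{eq:trunc} if $x>2$. Since $\E e^{-\eta w(N-a)}\leq e^{a\eta^2w^2}$ for $\eta|w|\leq1$, the left side of \eqref{eq:mgf} is at most $1$ when $c$ is small.

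Suppose now that $y<2k^2R^{k-1}/\xi$. Then $x\lesssim\sigma$ and $z\lesssim\theta$. This is clear if $x\leq R$. If $x>R$, then \eqref{eq:trunc} gives $a\leq8k^2/\xi$, so that $x\leq a\sigma\lesssim\sigma$ and $z\leq ax^{k-1}\lesssim\theta$. It follows that $z-Z\lesssim\theta$ and $|c_i|\lesssim\theta$ for all $i$. By \eqref{eq:chaos} and \eqref{eq:var}, $\operatorname{Var}Z\lesssim\sigma^{k-2}+\theta z$. Using $y\leq z$ and $e^u\leq1+u+u^2$ for $u\leq1$, the left side of \eqref{eq:mgf} is at most $\exp(-\eta\xi z+\eta^2\operatorname{Var}Z)$. This proves \eqref{eq:mgf} when $c$ is small.
\end{proof}

One selection controls only the truncated loss. It does, however, confine the severely underestimated coordinates to a small set. This set is fixed before a second selection is made, so its fluctuations can be bounded once for all candidates.

\begin{lemma}\label{lem:aggregate}
Let $\gamma\in(0,1)$, and let $b^{(1)},b^{(2)},\dots$ be a finite or infinite list in $[s,\infty)^d$. There is a rule, depending on neither $a$ nor $\delta$, that uses two independent Poisson count vectors $N',N''$ with mean $a$ and returns a convex combination $\bar b$ of two candidates, with the following property. For each fixed $i$, with probability at least $1-(2k+3)\delta$,
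\[
\cD(\bar b)\leq(1+\gamma)\cD(b^{(i)})+C(k,\gamma)\Big(\sqrt{d\sigma^{k-2}t}+\theta t+L^ks^{1-k}\Big),\qquad t=L+\log(i(i+1)).
\]
\end{lemma}

\begin{proof}
Choose $\xi\in(0,1/(8k))$ such that $(1+\xi)(1+3\xi)/(1-4k\xi)\leq1+\gamma$. Let $K\geq k/\xi$ be a constant to be fixed, and put $R_1=K\sigma$ and $R_2=4R_1/\xi$. Let $\pen(t)=C_*(\sqrt{d\sigma^{k-2}t}+\theta t)$, where $C_*$ is large enough for Lemma~\ref{lem:lowtail} at both levels. This function is subadditive. Put $t_l=\log(l(l+1))$, so that $\sum_le^{-t_l}\leq1$.

Let $T',T''$ be the criteria computed from $N',N''$. Let $l'$ minimize $T'(b^{(l)})+\pen(t_l)$, and define $l''$ likewise. Minimizers exist because $T\geq-k^2d$. With $b'=b^{(l')}$ and $b''=b^{(l'')}$, return
\[
\bar b=\xi b'+(1-\xi)b''.
\]
Let $\cR$ be the bound of Lemma~\ref{lem:uptail} at $b^{(i)}$, plus $\pen(t_i)+\pen(L)$. With probability at least $1-2k\delta$,
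\begin{equation}\label{eq:selected}
T'(b')+\pen(t_{l'})+\pen(L)\leq\cR,\qquad T''(b'')+\pen(t_{l''})+\pen(L)\leq\cR.
\end{equation}

\emph{The first selection.} By Lemma~\ref{lem:lowtail} and a union bound over $l$, outside a further event of probability $\delta$,
\[
\sum_jy_{R_1}(a_j,b'_j)\leq2\cR.
\]
Let $S=\{j:a_j>R_1b'_j\}$. On $S$ we have $a_j>K$ and $a_j>b'_j\geq s$. By \eqref{eq:trunc},
\begin{equation}\label{eq:S}
|S|\leq\sum_{j\in S}a_j\leq\frac{8\cR}{K\theta}.
\end{equation}
We now condition on $N'$, which fixes $S$.

\emph{Coordinates outside $S$.} For $j\notin S$, dropping the index,
\begin{equation}\label{eq:outside}
z(a,\bar b)\leq y_{R_2}(a,b'')+\xi\,y_{R_1}(a,b').
\end{equation}
If $a\leq R_2b''$, this is convexity. If $a>R_2b''$ and $\bar b\leq a$, then $\bar b\geq\xi a/R_1$, so
\[
z(a,\bar b)\leq a(R_1/\xi)^{k-1}\leq aR_2^{k-1}/4\leq y_{R_2}(a,b'').
\]
If $a>R_2b''$ and $\bar b>a$, then $a<\bar b\leq\xi b'+(1-\xi)a$, so $z(a,\bar b)\leq\xi z(a,b')$. This proves \eqref{eq:outside}.

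Apply Lemma~\ref{lem:lowtail} on the complement of $S$, with a union bound over $l$. Outside an event of probability $\delta$,
\begin{equation}\label{eq:sum-outside}
\sum_{j\notin S}Z(N''_j,b''_j)+\pen(t_{l''})+\pen(L)\geq(1-\xi)\sum_{j\notin S}z(a_j,\bar b_j)-2\xi\cR.
\end{equation}

\emph{Coordinates in $S$.} Fix $j\in S$, write $N=N''_j$, and put $V=|N-a|\,\mathbf 1\{|N-a|>\xi a\}$. Since $k\leq\xi a$, we have $(1-2\xi)a\leq(N-k)_++V$. By convexity of the $k$-th power,
\[
(N)_k\geq(N-k)_+^k\geq(1-\xi)^{k-1}(1-2\xi)^ka^k-\xi^{1-k}V^k.
\]
Also $N\leq2a+V\leq3a+V^ks^{1-k}$, because $s\leq a$. Finally, $b'<a$ gives
\[
z(a,\bar b)\leq(1-\xi)^{1-k}\big(a^k(b'')^{1-k}+(k-1)b''\big).
\]
Together, these three bounds yield
\begin{equation}\label{eq:inside}
Z(N,b'')\geq(1-4k\xi)\,z(a,\bar b)-3ka-(k+\xi^{1-k})V^ks^{1-k}.
\end{equation}

The variables $V_j$, $j\in S$, are independent and do not involve $b''$. The Poisson tail bound gives $\P(V_j>v)\leq2e^{-\xi v/4}$, so $\E V_j^{kr}\leq(Cr)^{kr}$ with $C=C(k,\xi)$. Apply Fact~\ref{fact:moments} to $V_j^k-\E V_j^k$, with $p\in[L,2L]$ even and $B$ of order $p^{k-1}$. Outside an event of probability $\delta$,
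\[
\sum_{j\in S}V_j^k\leq C_1(k,\xi)(|S|+L^k).
\]
(This is the analogue, on $S$, of the residual bound in \cite[Lemma~7]{Lou25}.) The two error terms of \eqref{eq:inside} thus sum to at most $C_2(\theta\sum_{j\in S}a_j+L^ks^{1-k})$, where $C_2=C_2(k,\xi)$ does not depend on $K$. We fix $K=\max(k,8C_2)/\xi$. By \eqref{eq:S}, the sum is at most $\xi\cR+C_2L^ks^{1-k}$.

Add \eqref{eq:inside} over $S$ to \eqref{eq:sum-outside}, and use \eqref{eq:selected}. We obtain
\[
(1-4k\xi)\cD(\bar b)\leq(1+3\xi)\cR+C_2L^ks^{1-k},
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $\xi\in(0,1/2)$ with $(1-\xi)^{1-k}\leq1+\gamma/3$. Smooth the list of Step~1 by setting $\wt Q_i=(1-\xi\lambda)Q_i+\xi\lambda U_d$. Since $1+k(k-1)D_k(P,Q)=\sum_jp_j^kq_j^{1-k}$,
\[
D_k(P,\wt Q_i)\leq(1+\gamma/3)D_k(P,Q_i)+C\lambda.
\]
Let $m=n'/4$, and draw two independent $\mathsf{Poisson}(m)$ sample sizes. If $n'=0$, or if their sum exceeds $n'$, output $U_d$. Otherwise, form the two count vectors from disjoint parts of the validation sample. Apply Lemma~\ref{lem:aggregate} with parameter $\gamma/3$ and
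\[
a=mP,\qquad b^{(i)}=m\wt Q_i,\qquad s=m\xi\lambda/d,
\]
and output $\wh P_n=\bar b/m$.

All entries of $\wh P_n$ are at least $\xi\lambda/d$, so its error is always $\lesssim(d/\lambda)^{k-1}$. If $L>n'/6$, then $n\lesssim L$, and this is $\lesssim r_k^k\lambda^{1-k}$. We may thus assume that $L\leq n'/6$. Then $m$ is of order $n$, and the Poisson sizes exceed the available data with probability at most $e^{-n'/6}\leq\delta$. Outside this event, the estimator coincides with the one computed from exact Poisson samples.

Combine \eqref{eq:list} with Lemma~\ref{lem:aggregate}, applied conditionally on the list. The relevant index has $t\lesssim L\log d$. We claim that
\[
\sqrt{d\sigma^{k-2}t}+\theta t+L^ks^{1-k}\lesssim ds+(L^k+L\log d)s^{1-k}.
\]
If $s\leq1$, then $\theta=s^{1-k}$, and the square root equals $\sqrt{ds\cdot ts^{1-k}}$. If $s>1$, then $\sigma=\theta=1$ and $\sqrt{dt}\leq ds+t$. Moreover, $t\lesssim Ld^{1-1/k}\leq ds+L^ks^{1-k}$ by Young's inequality. This proves the claim.

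The right side of the claim is $\lesssim m(\lambda+r_k^k\lambda^{1-k})$, and $\cD(mQ)=k(k-1)mD_k(P,Q)$. We obtain \eqref{eq:upper} with failure probability $(2k+6)\delta$. Replacing $\delta$ by $\delta/(2k+6)$ changes only the constant $C$.
\end{proof}

\paragraph{Step 3: validation for the other orders.}

\begin{proof}[Proof of Theorem~\ref{thm:upper-other}]
Part (b) follows from Fact~\ref{fact:pilot}. For part (a), put $m=\lfloor n'/2\rfloor$. If $m=0$, the uniform distribution satisfies the bound. Otherwise $m$ is of order $n$. We use the list $Q_1,\dots,Q_M$ of \eqref{eq:list}, and divide $\delta$ by a constant at the end.

Let $\alpha<1$. Then $D_\alpha$ and $H^2$ agree up to factors depending on $\alpha$. We use the classical selection theorem based on robust tests \cite{Bir06,Bar11}: given $M$ distributions and $m$ observations from an arbitrary $P$, one can select $\wh Q$ such that, with probability at least $1-\delta$,
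\[
H^2(P,\wh Q)\leq C\Big(\min_{i\leq M}H^2(P,Q_i)+\frac{\log(M/\delta)}m\Big),
\]
where $C$ is universal. With \eqref{eq:list}, this gives the claim.

Let $\alpha=1$ and $\ell=\log(2d/\delta)$. If $m\geq d\ell$, let $P_0$ be the estimator of Fact~\ref{fact:pilot}, computed from $m$ validation observations. Otherwise, let $P_0=U_d$. In both cases, with probability at least $1-\delta$, we have $P\leq10dP_0$ coordinatewise and $\KL(P,P_0)\lesssim d^2\ell/m$. The candidates $\wt Q_i=(1-d^{-2})Q_i+d^{-2}P_0$ then satisfy
\[
P\leq B\wt Q_i\ \text{ with }B=10d^3,\qquad\KL(P,\wt Q_i)\leq\KL(P,Q_i)+C\ell/m.
\]

Suppose that $P\leq BQ$, and let $W=\log(p_X/q_X)$ with $X\sim P$. For $w\leq\log B$ and $0<\eta\leq1/\log B$, we have $w^2e^{\eta|w|}\leq C(\log B)(e^{-w}-1+w)$. Also, $\E[e^{-W}-1+W]\leq\KL(P,Q)$. Put $\xi=\gamma/3$ and $\eta=c\xi/\log B$. A second-order expansion gives
\begin{equation}\label{eq:klmgf}
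\E e^{\pm\eta W}\leq\exp\big(\eta(\pm1+\xi)\KL(P,Q)\big).
\end{equation}

We apply the progressive mixture rule \cite{Bar87,Cat97} to $m$ further validation observations $X'_1,\dots,X'_m$; see \cite{HZC23} for related high-probability bounds. Let $\wh Q_t$ be the Bayes predictive distribution given $X'_1,\dots,X'_{t-1}$, for the uniform prior on the $\wt Q_i$. Then $P\leq B\wh Q_t$, and $\prod_t\wh Q_t(X'_t)\geq M^{-1}\prod_t\wt Q_i(X'_t)$ for every $i$. Take $i$ to be the best candidate. Use \eqref{eq:klmgf} conditionally for each $\wh Q_t$ with the minus sign, and for $\wt Q_i$ with the plus sign. By Markov's inequality, with probability at least $1-2\delta$,
\[
(1-\xi)\sum_{t=1}^m\KL(P,\wh Q_t)\leq(1+\xi)\,m\,\KL(P,\wt Q_i)+\log M+2L/\eta.
\]
Since $(1+\xi)/(1-\xi)\leq1+\gamma$, convexity shows that $m^{-1}\sum_t\wh Q_t$ satisfies the claim.
\end{proof}

\appendix
\section{Additional results and proofs}

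The first fact is a form of Bernstein's inequality that needs only finitely many moments. Sharper results of this kind are in \cite{Lat97}.

\begin{fact}\label{fact:moments}
Let $p\geq2$ be even. Let $Y_j$ be independent centered variables with $\E|Y_j|^r\leq r!\,v_jB^{r-2}$ for all integers $2\leq r\leq p$, and put $V=\sum_jv_j$. With probability at least $1-e^{-p}$, we have $|\sum_jY_j|\leq e^3(\sqrt{pV}+2pB)$.
\end{fact}

\begin{proof}
For $0<t\leq1/(2B)$, the multinomial expansion gives
\[
\frac{t^p}{p!}\E\Big(\sum_jY_j\Big)^p\leq\prod_j\Big(1+\sum_{r=2}^p\frac{t^r\E|Y_j|^r}{r!}\Big)\leq e^{2t^2V}.
\]
Take $t=\min(1/(2B),\sqrt{p/V})$. Then $\|\sum_jY_j\|_p\leq e^2p/t$, and Markov's inequality concludes.
\end{proof}

\begin{fact}\label{fact:charlier}
Let $N\sim\mathsf{Poisson}(a)$, and define $h_i$ by $e^{-at}(1+t)^N=\sum_{i\geq0}h_it^i/i!$. Then $h_0=1$, $h_1=N-a$, $(N)_k=\sum_{i=0}^k\binom kia^{k-i}h_i$, and $\E h_ih_l=i!\,a^i\mathbf 1\{i=l\}$. For integers $2\leq i\leq k$ and $r\geq2$,
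\[
\E|h_i|^r\leq C_k^r\,a^i(ar+r^2)^{i(r-2)/2}.
\]
\end{fact}

\begin{proof}
Multiplying the generating function by $e^{at}$ gives the expansion of $(N)_k$. The product of the generating functions at $t$ and $t'$ has mean $e^{att'}$, which gives orthogonality.

Let $a\geq1$. On the circle $|t|=1/(2|N-a|+2\sqrt a)$, the generating function has modulus at most $\exp(|N-a||t|+N|t|^2)\leq e$. By Cauchy's estimate, $|h_i|\leq C_k(|N-a|+\sqrt a)^i$. The standard bound $\|N-a\|_q\leq C(\sqrt{aq}+q)$ gives $\E|h_i|^r\leq C_k^r(ar+r^2)^{ir/2}$. We conclude using $(ar+r^2)^i\leq C_k^ra^i$.

Let $a<1$. We have $h_i=\sum_{l=0}^i\binom il(N)_l(-a)^{i-l}$ and
\[
\E\big[(N)_l^r\big]=a^l\,\E\big[(N+l)_l^{r-1}\big]\leq a^l(C_kr)^{lr}.
\]
Hence $\E|h_i|^r\leq a^i(C_kr)^{ir}$, which gives the claim after increasing $C_k$.
\end{proof}

The next fact follows the argument of \cite[Proposition~4.1]{ABCY23}.

\begin{fact}\label{fact:pilot}
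Let $\ell=\log(2d/\delta)$ and $m\geq d\ell$. Let $N_j$ be the counts in $m$ observations from $P$, and put $P_0(j)=(N_j+\ell)/(m+d\ell)$. With probability at least $1-\delta$, we have $P\leq10P_0$ coordinatewise, and $D_\alpha(P,P_0)\leq C(\alpha)d\ell/m$ for every $\alpha>0$.
\end{fact}

\begin{proof}
By Bernstein's inequality, $|N_j-mp_j|\leq\sqrt{2mp_j\ell}+\ell$ for all $j$, with probability at least $1-\delta$. On this event $mp_j\leq2N_j+4\ell$, so $P_0(j)\geq(p_j+\ell/m)/10$. Moreover,
\[
|p_j-P_0(j)|\leq\sqrt{2p_j\ell/m}+2\ell/m+p_jd\ell/m.
\]
Thus $\chi^2(P,P_0)\leq Cd\ell/m$. Finally, $\varphi_\alpha(x)\leq C(\alpha)(x-1)^2$ on $[0,10]$.
\end{proof}

\begin{fact}\label{fact:sparse}
Suppose that $P$ has at most $s$ atoms and that $\lambda=\sqrt{sd}/m\leq1/2$. Let $\overline P$ be the empirical distribution of $m$ observations. Then $Q=(1-\lambda)\overline P+\lambda U_d$ satisfies $\E\chi^2(P,Q)\leq C\sqrt{sd}/m$.
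\end{fact}

\begin{proof}
We may assume that $s\leq d$. Separating observed and unobserved symbols,
\[
1+\chi^2(P,Q)\leq\frac1{1-\lambda}\Big(1+\frac2m\sum_{j:p_j>0}\frac{(N_j-mp_j)^2}{N_j+1}\Big)+\frac d\lambda\sum_{j:N_j=0}p_j^2.
\]
Since $\E(N_j+1)^{-1}\leq\min(1,1/(mp_j))$, each term of the first sum has mean at most $2$. The last sum has mean at most $\sum_jp_j^2e^{-mp_j}\leq s/m^2$. Hence $\E\chi^2(P,Q)\leq2\lambda+8s/m+sd/(m^2\lambda)$.
\end{proof}

\end{document}
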